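\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand\R{\mathbb{R}}
\newcommand\M{\mathcal{M}}
\newcommand\A{\mathcal{A}}
\newcommand\Oset{\mathcal{O}}
\newcommand\St{\mathfrak{R}}
\newcommand\barF{\overline{F}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{propt}{Properties}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rmq}{Remark}[section]
\newtheorem{exm}{Example}[section]

\title{Tails of exp-log models:\\ approximate integration and domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider functions of finitely many real variables that can be defined from algebraic operations, inequalities, $\exp$, $\log$ and analytic functions on compact boxes. More generally, we allow any function definable in the expansion by $\exp$ of a polynomially bounded o-minimal structure containing $\exp|_{[0,1]}$. We prove that a parametric multiple integral of a non-negative function of this kind is again of this kind, up to an arbitrarily small relative error that is uniform in the parameters.

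We then study definable images of random vectors with a definable density. In one dimension, an unbounded upper tail is either regularly varying or in the Gumbel domain of attraction. On these models the class $\M$ of Cadena and Kratz therefore coincides with the regularly varying class. In any dimension, if each margin is unbounded above and has a finite moment of some positive order, the vector lies in a max-domain of attraction. All its joint tail orders exist, and joint tails of finite order are regularly varying. No independence or non-degeneracy is assumed.

\vspace{2ex}
{\it Keywords: asymptotic integration; domains of attraction; extreme value theory; o-minimal structure; regularly varying function; tail dependence}

\vspace{2ex}
{\it AMS classification}: 60G70; 26A12; 03C64; 60F10
\end{abstract}

\section*{Introduction}

Extreme Value Theory (EVT) rests on assumptions that certain limits exist. By the work of Gnedenko and de Haan (see \cite{dHF,Resnick}), a distribution $F$ belongs to the Fr\'echet domain of attraction $DA(\Phi_\alpha)$ exactly when its tail $\barF=1-F$ is regularly varying with index $-\alpha$, and there is a similar condition for the Gumbel domain $DA(\Lambda)$.

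{\it Definition.} A positive measurable function $U$ is regularly varying (RV) with index $\rho$, written $U\in RV_\rho$, if $U(tx)/U(t)\to x^\rho$ as $t\to\infty$, for every $x>0$.

Multivariate EVT needs further limits: a spectral measure, a coefficient of tail dependence \cite{LT}, joint tail orders along rays \cite{WT}, or a rate function \cite{deValk,NW}. Their existence is usually assumed, or verified for one model at a time.

Cadena and Kratz \cite{CK} were concerned that regular variation might be too restrictive in practice. They introduced the class $\M$ of functions $U$ whose {\it order} $\lim_{t\to\infty}\log U(t)/\log t$ exists and is finite; the $\M$-index is minus the order. They also introduced the class $\M_\infty$ of functions of order $-\infty$, and the class $\Oset$ of functions with no order (see also \cite{CKO}). For distributions with infinite endpoint they showed that
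\begin{equation}\label{eq:CK}
\{F:\barF\in RV\}\subsetneq\{F:\barF\in\M\},\qquad
DA(\Lambda)\subsetneq\{F:\barF\in\M_\infty\},\qquad
\{F:\barF\in\Oset\}\neq\emptyset ,
\end{equation}
and they proposed to develop a multivariate version of $\M$.

Each of their separating examples uses the sine function, the integer part, or infinitely many steps. Can such tails also come from a model written without these ingredients? If the tail itself is an exp-log expression, Hardy's theorem \cite{Hardy} shows that they cannot. But a model is normally specified by a joint density $p$ and a statistic $h$, and the tail is then
\begin{equation}\label{eq:tail}
\barF(t)=\int_{\{y\in\R^n:\ h(y)>t\}}p(y)\,dy .
\end{equation}
This integral is in general not an exp-log expression, so Hardy's theorem and its modern extensions do not apply to it.

We show that multiple integration creates no oscillation at leading order. Our main result, Theorem~\ref{teo:int}, states that parametric integrals of non-negative definable functions can be approximated by definable functions, with uniform {\it relative} error as small as desired. For the tails \eqref{eq:tail} with $p$ and $h$ definable, the two inclusions in \eqref{eq:CK} then become equalities and $\Oset$ does not occur (Theorem~\ref{teo:uni}). The multivariate limits listed above exist as well (Theorems~\ref{teo:ratio} and~\ref{teo:multi}).

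Earlier results on \eqref{eq:tail} give explicit asymptotics under structural assumptions. Examples are Laplace-type methods \cite{Barbe}, homogeneous functions of Gaussian vectors with non-degenerate maxima \cite{HKP}, polynomials of independent heavy-tailed variables \cite{KV}, and homogeneous maps of RV vectors \cite{DM}. In real geometry, parametric integrals are understood exactly for globally subanalytic functions and their logarithms \cite{CLR,CM}, and for their powers \cite{CCRS}; see also \cite{Kaiser}. Those classes exclude the exponential of an unbounded function, and hence the normal density. With unrestricted $\exp$, Karpinski and Macintyre \cite{KM} approximate volumes of subsets of a cube with small {\it additive} error, which gives no information on tails. Ma\v{r}\'{\i}kov\'a and Shiota \cite{MS} measure infinitesimally small definable sets, but only by a coarse order of magnitude. We know of no earlier relative approximation theorem in the presence of $\exp$.

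The mechanism of our proof comes from Rosenlicht's work on asymptotic integration in Hardy fields of finite rank \cite{Rosenlicht} (see also \cite{ADH}), which concerns one function near $+\infty$. We carry it out at an arbitrary cut of a non-archimedean field of parameters, bound its length by the valuation inequality of Wilkie and van den Dries \cite{Wilkie,vdD97}, and obtain uniformity by compactness. Valued fields generated by a cut over such a field are also studied in \cite{Freni}.

The paper has two main parts. Section~1 introduces a class of functions and establishes its stability under integration. Section~2 draws the consequences for EVT. All proofs are in the appendix.

\section{A class of functions stable under integration}

\subsection{Definable functions}

Fix a collection of real functions that includes the polynomials. A subset of $\R^n$ is {\it definable} in the resulting structure if it can be described by a finite formula using these functions, real constants, inequalities, Boolean operations and quantifiers over $\R$. A function is definable if its graph is. A function with infinite values is definable if its finite part and the sets where it equals $\pm\infty$ are.

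The structure is {\it o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. It is {\it polynomially bounded} if every definable $g:\R\to\R$ is $O(t^k)$ at $+\infty$ for some $k$. We refer to \cite{vdD98} for background.

{\bf Throughout, $\St_0$ is a polynomially bounded o-minimal structure in which $\exp|_{[0,1]}$ is definable, and ``definable'' refers to the structure $\St=(\St_0,\exp)$.} This structure is o-minimal \cite{vdDS}.

\begin{exm}~
\begin{enumerate}
\item The smallest choice is $\St=\R_{\exp}$ \cite{Wilkie}. It contains $\log$, the power $x^y$ as a function of $x>0$ and $y$, maxima, and functions given by finitely many cases. It also contains order statistics, eigenvalues of symmetric matrices, and unique solutions of definable equations or optimization problems. The normal, Student, gamma, beta, Weibull, log-normal and Dirichlet densities are definable.
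\item The structure $\R_{\mathrm{an},\exp}$ \cite{DMM94} contains in addition the restriction to a compact box of any function analytic near that box. Each Student distribution function is definable in it.
\item The structure $\R_{\mathcal G,\exp}$ \cite{vdDS} contains in addition the sums, near $0^+$, of series that are multisummable in the positive direction. It defines $\Gamma$ on $(0,\infty)$. It also defines the normal distribution function, whose tail is $(2\pi)^{-1/2}x^{-1}e^{-x^2/2}S(2/x^2)$ for $x>0$, with the Borel sum $S(z)=\int_0^\infty e^{-s}(1+zs)^{-1/2}ds$. Gaussian copula densities are therefore definable.
\end{enumerate}
The sine on all of $\R$ and the integer part are not definable.
\end{exm}

\subsection{The class $\A$}

\begin{defi}
A Borel function $f:\R^n\to[0,\infty]$ belongs to $\A$ if, for every $\varepsilon>0$, there is a definable $g:\R^n\to[0,\infty]$ such that
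\begin{equation}\label{eq:A}
e^{-\varepsilon}g\le f\le e^{\varepsilon}g\quad\text{everywhere on }\R^n.
\end{equation}
\end{defi}

We use the conventions $0\cdot\infty=0$, $1/0=\infty$ and $\log0=-\infty$. Functions given on a definable subset are extended by $0$.

\begin{propt}\label{propt:A}~
\begin{itemize}
\item[(i)] If $f\in\A$, the sets $\{f=0\}$ and $\{f=\infty\}$ are definable.
\item[(ii)] $\A$ is stable under sums, products, reciprocals and substitution of definable maps for the variables.
\item[(iii)] If $f\in\A$ is a function of $(x,t)\in\R^m\times\R$, then $\lim_{t\to\infty}f(x,t)$ exists in $[0,\infty]$ for every $x$.
\item[(iv)] For such $f$, the order $\lim_{t\to\infty}\log f(x,t)/\log t$ exists in $[-\infty,\infty]$ and is a definable function of $x$.
\item[(v)] If $f\in\A$ is a function of one variable, finite and positive near $+\infty$, then $f\sim g$ for some definable $g$. If its order $\rho$ is finite, then $f\in RV_\rho$.
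\end{itemize}
\end{propt}

These properties follow quickly from o-minimality. Stability under integration requires the next theorem, which says that finitely many definable functions suffice as approximate primitives, for all values of the parameters at once.

\begin{teo}\label{teo:prim}{\bf Uniform asymptotic integration}

Let $f:\R^m\times\R\to\R$ be definable and let $\varepsilon>0$. There are finitely many definable functions $G_1,\dots,G_k:\R^m\times\R\to\R$ with the following property. For every $(x,y)$, there is an $i$ such that $G_i(x,\cdot)$ is differentiable at $y$ and
\begin{equation}\label{eq:prim}
\big|\partial_yG_i(x,y)-f(x,y)\big|\le\varepsilon\,|f(x,y)| .
\end{equation}
\end{teo}

\begin{teo}\label{teo:int}{\bf Integration theorem}

If $f:\R^m\times\R^n\to[0,\infty]$ belongs to $\A$, then so does
$$x\longmapsto\int_{\R^n}f(x,y)\,dy .$$
In particular, the set of $x$ for which the integral is finite is definable.
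\end{teo}

\begin{rmq}~
\begin{enumerate}
\item The error cannot be removed. The function $\Gamma(x)=\int_0^\infty y^{x-1}e^{-y}dy$ has an integrand definable in $\R_{\exp}$, but it is not definable even in $\R_{\mathrm{an},\exp}$ \cite{DMM97}.
\item The approximants belong to the same structure as the integrand. The analogous statement is false for semialgebraic functions, as $\int_1^x dy/y$ shows.
\end{enumerate}
\end{rmq}

Macintyre and Wilkie \cite{MW} proved that the first-order theory of $\R_{\exp}$ is decidable if Schanuel's conjecture holds. This gives a conditional effective version.

\begin{cor}\label{cor:dec}
Assume Schanuel's conjecture. There is an algorithm which takes a rational $\varepsilon>0$ and a parameter-free formula of $\R_{\exp}$ defining a function $f\ge0$, and returns a formula defining an approximant of $x\mapsto\int f(x,y)\,dy$ in the sense of \eqref{eq:A}. In particular, the convergence of such multiple integrals is decidable.
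\end{cor}

No other result of the paper uses this conjecture.

\subsection{Tame distributions}

\begin{defi}
A random vector $X$, or its distribution, is {\it tame} if $X$ has the law of $h(Y)$, where $Y$ has a density $p\in\A$ on some $\R^n$ and $h:\R^n\to\R^d$ is definable. A family $(X_\theta)$, indexed by a definable set, is tame if moreover $p$ belongs to $\A$ and $h$ is definable as functions of $(\theta,y)$.
\end{defi}

A tame distribution may be singular or have atoms.

\begin{propt}\label{propt:tame}~
\begin{itemize}
\item[(i)] Tameness is preserved by definable maps, by forming independent pairs, by finite mixtures, and by conditioning on definable events of positive probability.
\item[(ii)] If $q\in\A$ and $0<\int q(\theta,y)\,dy<\infty$ for all $\theta$ in a definable set, then the normalized density $q(\theta,y)/\int q(\theta,y')\,dy'$ belongs to $\A$. Marginal and conditional densities of a density in $\A$ belong to $\A$.
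\item[(iii)] If $(X_\theta)$ is tame and $B_s$ are the sections of a definable set $B\subset\R^k\times\R^d$, then $(\theta,s)\mapsto P(X_\theta\in B_s)$ belongs to $\A$.
\end{itemize}
\end{propt}

We call $(B_s)$ as in (iii) a {\it definable family}. By (i) and (ii), hierarchical models with finitely many continuous latent variables and definable kernels are tame, and so are their posterior distributions. The normalizing constants need not have a closed form.

\section{Extreme value theory for tame distributions}

\subsection{Results concerning domains of attraction}

\begin{teo}\label{teo:uni}{\bf Classification of tame tails}

Let $Z$ be a tame random variable whose distribution $F$ has infinite right endpoint. Then $\barF$ is asymptotically equivalent to a definable function, and
$$\alpha=-\lim_{t\to\infty}\frac{\log\barF(t)}{\log t}\in[0,\infty]$$
exists. Moreover:
\begin{itemize}
\item[(i)] if $\alpha<\infty$, then $\barF\in RV_{-\alpha}$; hence $F\in DA(\Phi_\alpha)$ if $0<\alpha<\infty$;
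\item[(ii)] if $\alpha=\infty$, then $F\in DA(\Lambda)$;
\item[(iii)] in a tame family, $\alpha$ is a definable function of the parameter.
\end{itemize}
\end{teo}

In the notation of \cite{CK}, these tails never belong to $\Oset$, and
$$\barF\in\M\iff\barF\in RV,\qquad\qquad\barF\in\M_\infty\iff F\in DA(\Lambda).$$
Since the order exists, $\alpha$ is the supremum of the $r\ge0$ with $E[Z_+^r]<\infty$. One finite moment of positive order is thus enough to place $F$ in a domain of attraction, and hence for the Pickands-Balkema-de Haan theorem to apply. By (iii), the parameter set of a one-parameter tame family splits into finitely many points and intervals on which $\alpha$ is continuous and monotone.

Finite endpoints reduce to the previous case.

\begin{cor}\label{cor:fin}
Let $Z$ be tame with finite right endpoint $x^*$. Then $Z$ belongs to a domain of attraction, unless it has an atom at $x^*$ or $t\mapsto P(Z>x^*-1/t)$ is slowly varying.
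\end{cor}

\begin{exm}
Let $Y$ be a Gaussian vector with any mean and covariance. Let $Z$ be a polynomial in $Y_1,\dots,Y_n,e^{Y_1},\dots,e^{Y_n}$, with coefficients of any signs. All moments of $Z$ are finite, so $Z$ is in the Gumbel domain whenever it is unbounded above. If $Z$ is a well-defined quotient of two such polynomials and some moment of $Z_+$ is infinite, then the tail of $Z$ is RV.
\end{exm}

\subsection{The multivariate case}

The first result covers ratios of probabilities of arbitrary definable rare events.

\begin{teo}\label{teo:ratio}{\bf Ratio and conditional limits}

Let $X$ be tame in $\R^d$. Let $(B_t)$ and $(C_t)$ be definable families with $P(X\in C_t)>0$ for large $t$.
\begin{itemize}
\item[(i)] The ratio $P(X\in B_t)/P(X\in C_t)$ has a limit in $[0,\infty]$ as $t\to\infty$.
\item[(ii)] If $T_t(x)\in\R^k$ is definable in $(t,x)$, the conditional law of $T_t(X)$ given $X\in C_t$ converges weakly on $[-\infty,\infty]^k$.
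\end{itemize}
\end{teo}

The limit in (ii) may be degenerate, depending on the normalization $T_t$.

We turn to the dependence structure. Write $\barF_i$ for the tail of $X_i$, and put $W_i=1/\barF_i(X_i)$, which expresses $X_i$ on the Pareto scale. For $a\in[0,\infty)^d\setminus\{0\}$ and $x\in(0,\infty)^d$, let
$$U_a(t,x)=P\big(W_i>x_i\,t^{a_i}\ \text{for all $i$ with }a_i>0\big),\qquad U_a(t)=U_a(t,(1,\dots,1)).$$
A natural multivariate version of $\M\cup\M_\infty$ is to require that every $U_a$ have an order. The models of Ledford and Tawn \cite{LT} and of Wadsworth and Tawn \cite{WT} require more, namely regular variation.

\begin{teo}\label{teo:multi}{\bf Multivariate extremes}

Let $X$ be tame in $\R^d$, and assume that each $X_i$ has infinite right endpoint.
\begin{itemize}
\item[(i)] If the tail of the Euclidean norm $|X|$ has $\M$-index $\alpha\in(0,\infty)$, then $X$ is multivariate regularly varying. That is, this tail is in $RV_{-\alpha}$, and the law of $X/|X|$ given $|X|>t$ converges weakly.
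\item[(ii)] If no $\barF_i$ is slowly varying, then $X$ is in the domain of attraction of a max-stable distribution with non-degenerate margins. This holds in particular if $E|X|^r<\infty$ for some $r>0$.
\item[(iii)] For every $a$, the limit
$$\kappa(a)=-\lim_{t\to\infty}\frac{\log U_a(t)}{\log t}\in\big[\max_ia_i,\ \infty\big]$$
exists. The function $\kappa$ is definable and positively homogeneous of degree one. If $\kappa(a)<\infty$, then $U_a\in RV_{-\kappa(a)}$, and $U_a(t,x)/U_a(t)$ has a finite positive limit for every $x$.
\item[(iv)] As $s\to\infty$, the vectors $s^{-1}(\log W_1,\dots,\log W_d)$ satisfy a large deviation principle with speed $s$. The rate function is definable, positively homogeneous of degree one, and has compact level sets.
\end{itemize}
\end{teo}

\subsection{Beyond tame distributions}

A single non-definable ingredient can restore the distinctions in \eqref{eq:CK}.

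\begin{exm}
Let $Y$ be a standard exponential variable.
\begin{enumerate}
\item The variable $2^{\lceil Y/\log2\rceil}$ has the Peter and Paul distribution, whose tail is in $\M\setminus RV$ \cite{CK}.
\item Let $\psi(y)=y+\frac12\sin y$. The tail of $e^{\psi(Y)}$ is $\exp(-\psi^{-1}(\log t))$, and $\psi^{-1}(u)-u$ is periodic and non-constant. This tail is in $\M\setminus RV$, so analyticity cannot replace definability.
\item The tail of $\exp(2^{\lceil\log_2Y\rceil})$ equals $e^{-2^k}$ on $[e^{2^k},e^{2^{k+1}})$. It belongs to $\Oset$.
\end{enumerate}
\end{exm}

Orders are more stable than regular variation: they survive mild oscillations of the density.

\begin{prop}\label{prop:stab}
Let $X$ be tame under $P$. Let $\widetilde P$ have a density $w>0$ with respect to $P$, with $E[w^r]<\infty$ for all $r\in\R$. Then, for every definable family $(B_t)$, the function $\widetilde P(X\in B_t)$ has an order, equal to that of $P(X\in B_t)$.

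In particular, let $Y_1,\dots,Y_n$ be independent and positive. Assume that their densities belong to $\M$, have orders $\rho_i<-1$, and are bounded away from $0$ and $\infty$ on bounded subintervals of $(0,\infty)$. Then, for every definable $h$, the tail of $h(Y)$ either vanishes eventually or belongs to $\M\cup\M_\infty$. Its order depends only on $h$ and on $\rho_1,\dots,\rho_n$.
\end{prop}

\section{Conclusion}

For finite-dimensional definable models, the existence of the first-order limits of EVT need not be assumed or checked case by case. It follows from the stability of $\A$ under integration. The additional generality of $\M$ matters for models outside this setting, such as those with unbounded lattice variables or periodic factors.

Our results concern non-negative integrands and leading terms. They say nothing about the difference of two asymptotically equivalent integrals, so they do not give second-order regular variation. We also do not show that the integrals themselves are definable in some larger o-minimal structure.

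\appendix

\section{Proofs of results given in Section 1}

\subsection{Tools}

We include all real numbers as constants in the languages of $\St_0$ and $\St$. In an ordered field containing $\R$, we write
\begin{itemize}
\item $u\preccurlyeq v$ if $|u|\le C|v|$ for some real $C$;
\item $u\prec v$ if $v\preccurlyeq u$ fails;
\item $u\asymp v$ if $u\preccurlyeq v$ and $v\preccurlyeq u$.
\end{itemize}
If $u\asymp1$, then $u$ differs from a non-zero real number by an infinitesimal.

Besides the compactness theorem of first-order logic, we use three published results.

\begin{itemize}
\item[(T1)] {\it Basic o-minimality} \cite{vdD98}. A definable function of one variable is $C^2$ and monotone on each of finitely many intervals, which cover its domain up to finitely many points. A definable function of several variables is $C^1$ on each cell of a finite decomposition. The number of connected components in a definable family is bounded, and definable choice holds. These facts remain true in elementary extensions, where the definable closure of any set is an elementary substructure.

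\item[(T2)] {\it Description by terms} (\cite[Theorem B]{vdDS}; \cite{DMM94} for $\R_{\mathrm{an},\exp}$). Take as function symbols all $\St_0$-definable functions, $\exp$ and $\log$, with $\log$ set to $0$ on $(-\infty,0]$. In this language the theory of $\St$ has quantifier elimination and a universal axiomatization. Consequently every definable function $\R^n\to\R$ is given piecewise by finitely many compositions of these functions.

\item[(T3)] {\it The valuation inequality} (\cite[Section 5]{vdD97}, extending \cite{Wilkie}). Let $M\subset N$ be elementary extensions of $\St_0$, such that $N$ is the $\St_0$-definable closure of $M$ and $q$ further elements. Then the value group of $N$, modulo that of $M$, has dimension at most $q$ over the field of exponents of $\St_0$. Explicitly, for non-zero $u_1,\dots,u_{q+1}\in N$, there are real numbers $\lambda_j$, not all zero, and $c\in M$, such that $\prod_j|u_j|^{\lambda_j}\asymp c$.
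\end{itemize}

\subsection{Proofs of results concerning integration}

\begin{proof}[Proof of Theorem \ref{teo:prim}]
Say that a definable function $G$ {\it works} at $(x,y)$ if $G(x,\cdot)$ is differentiable at $y$ and satisfies \eqref{eq:prim}. This is a first-order condition on $(x,y)$.

Suppose that no finite family of functions suffices. By compactness, there are an elementary extension of $\St$ and a point $(a,b)$ in it at which no definable $G$ works. Let $M$ be the definable closure of $a$, and $K$ that of $(a,b)$. Thus $\R\subset M\subset K$ are elementary extensions. Put $f_0=f(a,b)$.

We have $f_0\ne0$, since otherwise $G=0$ works. We also have $b\notin M$: if $b=h(a)$ with $h$ definable, then $G(x,y)=f(x,h(x))\,y$ works.

\medskip
{\it Step 1. A derivation on $K$.}
Call an open interval of $K$ an {\it $M$-interval} if it contains $b$ and its endpoints lie in $M\cup\{\pm\infty\}$. Every $M$-interval contains a point of $M$. Since $b\notin M$, o-minimality shows that every $M$-definable subset of $K$ containing $b$ contains an $M$-interval.

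Each $u\in K$ has the form $g(b)$ for an $M$-definable function $g$. This function is $C^1$ on an $M$-interval, and two choices of $g$ agree on an $M$-interval. Hence $\partial u=g'(b)$ defines a derivation of $K$, and it obeys the chain rule. It vanishes on $M$. Conversely, if $\partial u=0$, then $g$ is constant on an $M$-interval, so $u\in M$. Put
$$\delta u=\frac{\partial u}{f_0},\qquad u^\dagger=\frac{\delta u}{u}=\delta\log|u|\quad(u\ne0).$$

Our assumption on $(a,b)$ implies that
\begin{equation}\label{eq:no}
\text{no $u\in K$ satisfies }\delta u\asymp1 .
\end{equation}
Indeed, write such a $u$ as $G(a,b)$ with $G$ definable. Then $\delta u$ is infinitely close to a real $r\ne0$, and $G/r$ works at $(a,b)$.

Call a non-zero $u\in K$ {\it new} if there is no $c\in M$ with $u\asymp c$. The reciprocal of a new element is new. A new element is not in $M$, so $u^\dagger\neq0$. Since $\delta(u/c)=(\delta u)/c$ for non-zero $c\in M$, \eqref{eq:no} gives
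\begin{equation}\label{eq:new}
\delta u\ne0\quad\Longrightarrow\quad\delta u\text{ is new.}
\end{equation}

\medskip
{\it Step 2. A comparison of derivatives.} We claim that
\begin{equation}\label{eq:comp}
u\text{ new and }w\preccurlyeq1\quad\Longrightarrow\quad\delta w\prec u^\dagger .
\end{equation}
Write $u=g(b)$ and $w=h(b)$, with $g$ and $h$ definable over $M$. If the conclusion fails, there is a real $C>0$ such that
$$|h|\le C,\qquad|g'/g|\le C\,|h'|$$
at $b$. These inequalities then hold on an $M$-interval $J$ on which $g$ and $h$ are $C^1$, $g$ does not vanish, and $h$ is monotone. Replacing $h$ by $-h$ if necessary, we may assume that $h'\ge0$ on $J$.

The mean value theorem holds for definable functions in $K$, so both $Ch+\log|g|$ and $Ch-\log|g|$ are non-decreasing on $J$. For $c\in J\cap M$ we obtain
$$\big|\log|g(b)|-\log|g(c)|\big|\le C\,|h(b)-h(c)|\le2C^2 .$$
Thus $u\asymp g(c)\in M$, which contradicts the assumption that $u$ is new.

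\medskip
{\it Step 3. An infinite sequence of scales.} Define
\begin{equation}\label{eq:phi}
\varphi_1=f_0=\frac1{\delta b},\qquad\varphi_{j+1}=\frac1{\varphi_j^\dagger}=\frac{1}{\delta\log|\varphi_j|}\quad(j\ge1).
\end{equation}
By \eqref{eq:new} and induction, every $\varphi_j$ is well defined and new. We claim that
\begin{equation}\label{eq:decr}
\varphi_{j+1}^\dagger\prec\varphi_j^\dagger\quad\text{for all }j .
\end{equation}
Let $w=\varphi_j^\dagger/\varphi_{j+1}^\dagger=\varphi_{j+2}/\varphi_{j+1}$, and suppose that $w\preccurlyeq1$. By \eqref{eq:comp}, $\delta w\prec\varphi_j^\dagger=w\,\varphi_{j+1}^\dagger$, that is, $w^\dagger\prec\varphi_{j+1}^\dagger$. Hence
$$\varphi_{j+2}^\dagger=\varphi_{j+1}^\dagger+w^\dagger\asymp\varphi_{j+1}^\dagger=\frac1{\varphi_{j+2}} .$$
This says that $\delta\varphi_{j+2}\asymp1$, contrary to \eqref{eq:no}. So \eqref{eq:decr} holds.

We deduce that there is no relation
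\begin{equation}\label{eq:rel}
\prod_{j=1}^{l}|\varphi_j|^{\lambda_j}\asymp c,\qquad c\in M,\quad(\lambda_1,\dots,\lambda_l)\in\R^l\setminus\{0\}.
\end{equation}
Otherwise, put $w=c^{-1}\prod_j|\varphi_j|^{\lambda_j}\asymp1$, and let $i$ be the least index with $\lambda_i\neq0$. By \eqref{eq:decr},
$$\delta w\asymp w^\dagger=\sum_j\lambda_j\varphi_j^\dagger\asymp\varphi_i^\dagger,$$
whereas \eqref{eq:comp} gives $\delta w\prec\varphi_i^\dagger$.

\medskip
{\it Step 4. The scales lie in a field of finite rank.}
We first note a chain rule. If $h$ is $\St_0$-definable and $z$ is a tuple in $K$, then
\begin{equation}\label{eq:chain}
\partial\big(h(z)\big)=\sum_ih_i(z)\,\partial z_i\quad\text{for some $\St_0$-definable functions }h_i .
\end{equation}
To see this, take a $C^1$ cell decomposition for $h$ in $\St_0$. A coordinate projection maps each cell homeomorphically onto an open set. So on each cell, $h$ agrees with an $\St_0$-definable $C^1$ function defined on an open neighbourhood of the cell. Write $z=\zeta(b)$ with $\zeta$ definable over $M$. On some $M$-interval, the curve $\zeta$ is $C^1$ and stays in one cell. The usual chain rule then gives \eqref{eq:chain}.

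By (T2), $f_0$ is obtained from $(a,b)$ in finitely many steps. That is, there are $z_1=b,z_2,\dots,z_q=f_0$ in $K$ such that each $z_i$ with $i\ge2$ is of one of three kinds:
\begin{itemize}
\item an $\St_0$-definable function of $a,z_1,\dots,z_{i-1}$;
\item $\exp z_j$ with $j<i$;
\item $\log z_j$ with $j<i$ and $z_j>0$.
\end{itemize}
Let $N\subset K$ be the $\St_0$-definable closure of $M\cup\{z_1,\dots,z_q\}$. We have $\partial z_1=1$, $\partial\exp z_j=(\exp z_j)\,\partial z_j$ and $\partial\log z_j=\partial z_j/z_j$. Together with \eqref{eq:chain}, these identities show by induction that $\partial z_i\in N$ for all $i$. Applying \eqref{eq:chain} once more gives $\partial N\subset N$.

Since $N$ is a field containing $f_0$, \eqref{eq:phi} shows that every $\varphi_j$ belongs to $N$. Now (T3), applied to $\varphi_1,\dots,\varphi_{q+1}$, gives a relation \eqref{eq:rel}. This contradicts Step~3.
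\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:int}]
By Tonelli's theorem, the integral is Borel and it is enough to treat $n=1$. Inequalities \eqref{eq:A} can be integrated, so we may also assume that $f$ is definable.

The set of $x$ for which $\{y:f(x,y)=\infty\}$ contains an interval is definable, and the integral is infinite on it. For all other $x$, the set $\{y:f(x,y)=\infty\}$ is finite and can be ignored. We may therefore assume that $f$ is finite.

Let $0<\varepsilon<1$, and take $G_1,\dots,G_k$ from Theorem~\ref{teo:prim}. Let $E_i$ be the definable set of points $(x,y)$ at which $G_i$ is the first of these functions to work. The interior of the section $\{y:(x,y)\in E_i\}$ is a disjoint union of a bounded number of intervals $(c,d)$, whose endpoints are definable functions of $x$. As $i$ varies, these intervals cover $\R$ up to finitely many points.

On such an interval, $G_i(x,\cdot)$ is differentiable, piecewise $C^1$ and, by \eqref{eq:prim}, non-decreasing. The function
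$$H(x)=\sum_{i=1}^k\ \sum_{(c,d)}\big(G_i(x,d^-)-G_i(x,c^+)\big)\in[0,\infty]$$
is therefore well defined and definable. Integrating \eqref{eq:prim} gives, for every $x$,
$$(1-\varepsilon)\int_\R f(x,y)\,dy\le H(x)\le(1+\varepsilon)\int_\R f(x,y)\,dy .$$
As $\varepsilon$ is arbitrary, the integral belongs to $\A$. It is finite exactly where an approximant is finite.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dec}]
For rational $\varepsilon$, the conclusion of Theorem~\ref{teo:prim} is a parameter-free first-order condition on the real constants occurring in $G_1,\dots,G_k$. By definable choice, these constants can be chosen definable without parameters. Using the decision procedure of \cite{MW}, search through all finite lists of parameter-free formulas until a suitable list is found. A bound on the number of intervals in the previous proof is found in the same way. This yields a formula for $H$. Repeat for each variable of integration, with a sufficiently small error at each stage. Finiteness of the final approximant is a first-order statement.
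\end{proof}

\subsection{Proofs of the properties}

\begin{proof}[Proof of Properties \ref{propt:A}]
Let $g$ satisfy \eqref{eq:A}.
\begin{itemize}
\item {\it (i) and (ii).} The functions $f$ and $g$ vanish at the same points and are infinite at the same points. For (ii), apply the same operation to the approximants.
\item {\it (iii).} By (T1), $g(x,t)$ has a limit $g_\infty(x)\in[0,\infty]$. The lower and upper limits of $f(x,t)$ both lie between $e^{-\varepsilon}g_\infty(x)$ and $e^{\varepsilon}g_\infty(x)$. Since $\varepsilon$ is arbitrary, they coincide.
\item {\it (iv).} The function $\log g(x,t)/\log t$ is definable, so its limit exists and is definable in $x$. Replacing $g$ by $f$ does not change this limit.
\item {\it (v).} By (ii) and (iii), $f/g$ converges, and its limit is finite and positive. After multiplying $g$ by this limit, we have $f\sim g$. The definable function $tg'(t)/g(t)$ has a limit in $[-\infty,\infty]$, which equals $\rho$ by L'H\^opital's rule. If $\rho$ is finite, then
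$$\log\frac{g(tx)}{g(t)}=\int_t^{tx}\frac{ug'(u)}{g(u)}\,\frac{du}u\longrightarrow\rho\log x .\qedhere$$
\end{itemize}
\end{proof}

\begin{proof}[Proof of Properties \ref{propt:tame}]
For (i), compose the maps, multiply the densities, or multiply the density by an indicator and a constant. A finite mixture is a definable function of independent copies of its components and one uniform variable. Statement (ii) follows from Theorem~\ref{teo:int} and Properties~\ref{propt:A}, (ii). For (iii), apply Theorem~\ref{teo:int} to $p(\theta,y)\,\mathbf 1\{h(\theta,y)\in B_s\}$.
\end{proof}

\section{Proofs of results given in Section 2}

\subsection{Section 2.1}

\begin{proof}[Proof of Theorem \ref{teo:uni}]
By Properties~\ref{propt:tame}, (iii), the tail belongs to $\A$, jointly with the parameter in the case of a family. Properties~\ref{propt:A}, (iv) and (v), give the existence of $\alpha$, statements (i) and (iii), and a definable $g$ with $\barF\sim g$.

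Since $g$ is eventually positive and tends to $0$, it is eventually $C^2$ with $g'<0$. Put $\sigma=-g/g'$. If $\alpha=\infty$, then $tg'(t)/g(t)\to-\infty$, so $\sigma(t)/t\to0$. The definable function $\sigma'$ has a limit, which must therefore be $0$. This is von Mises' condition, so a distribution whose tail is eventually $g$ belongs to $DA(\Lambda)$. Tail equivalence preserves domains of attraction \cite[Chapter 1]{Resnick}, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fin}]
If there is no atom at $x^*$, then $1/(x^*-Z)$ is tame and has infinite endpoint. Let $\alpha$, $g$ and $\sigma$ be associated with it as above. The case $\alpha=0$ is excluded by assumption. If $0<\alpha<\infty$, Gnedenko's criterion places $Z$ in the Weibull domain.

If $\alpha=\infty$, put $t=1/(x^*-x)$ and $\hat g(x)=g(t)$. Then $P(Z>x)\sim\hat g(x)$ as $x\uparrow x^*$, and $-\hat g/\hat g'=\sigma(t)/t^2$. The derivative of this quotient with respect to $x$ is $\sigma'(t)-2\sigma(t)/t$, which tends to $0$. Von Mises' condition places $Z$ in the Gumbel domain.
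\end{proof}

\subsection{Section 2.2}

\begin{proof}[Proof of Theorem \ref{teo:ratio}]
The ratio in (i) belongs to $\A$, so it converges by Properties~\ref{propt:A}, (iii).

For a box $D\subset[-\infty,\infty]^k$, the family $C_t\cap T_t^{-1}(D)$ is definable. By (i), the conditional probability of $D$ converges. Every continuous function on the compact space $[-\infty,\infty]^k$ is a uniform limit of step functions on finite partitions into boxes, so its conditional expectation converges too. The Riesz representation theorem gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:multi}]
The variables $W_i$ need not be definable functions of $X$, so we first replace them. Take definable functions $g_i\sim\barF_i$. Choose $t_0$ such that, on $[t_0,\infty)$, each $g_i$ is continuous, strictly decreasing, at most $1$, and within a factor $2$ of $\barF_i$. Put
$$Q_i=1/g_i(X_i)\ \text{ if }X_i\ge t_0,\qquad Q_i=1\ \text{ otherwise.}$$
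The vector $Q$ is tame, and $P(Q_i>s)\sim1/s$. The difference $\log W_i-\log Q_i$ is bounded by a constant. Moreover, for each $\lambda>1$ and all large $s$,
\begin{equation}\label{eq:sand}
\{Q_i>\lambda s\}\subset\{W_i>s\}\subset\{Q_i>s/\lambda\}.
\end{equation}

\begin{itemize}
\item {\it Proof of (i).} Apply Theorem~\ref{teo:uni} to $|X|$. Then apply Theorem~\ref{teo:ratio}, (ii), with $C_t=\{|x|>t\}$ and $T_t(x)=x/|x|$.

\item {\it Proof of (ii).} By Theorem~\ref{teo:uni}, each margin is attracted to an extreme value distribution $H_i$, with normalizing constants $c_{n,i}>0$ and $d_{n,i}$. For $v\in(0,\infty)^d$, the limit
$$\ell(v)=\lim_{t\to\infty}t\,P\big(Q_i>t/v_i\text{ for some }i\big)\le\sum_iv_i$$
exists by Properties~\ref{propt:tame}, (iii), and Properties~\ref{propt:A}, (iii).

Fix $x$ with $0<H_i(x_i)<1$ for all $i$. Put $v_i=-\log H_i(x_i)$ and $u_{n,i}=c_{n,i}x_i+d_{n,i}$. For large $n$, one of the events $\{X_i>u_{n,i}\}$ and $\{Q_i>n/v_i\}$ contains the other, and both have probability $v_i/n+o(1/n)$. Hence
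$$P\big(X_i\le u_{n,i}\text{ for all }i\big)^n\longrightarrow e^{-\ell(v)} .$$
The normalized componentwise maxima are tight, since their margins converge. The last display determines every subsequential limit, since the margins $H_i$ are continuous. So the maxima converge in law, and the limit is max-stable with margins $H_i$.

\item {\it Proof of (iii).} Define $V_a(t,x)$ and $V_a(t)$ as $U_a(t,x)$ and $U_a(t)$, with $Q$ in place of $W$. They belong to $\A$ jointly in $(a,t,x)$. By Properties~\ref{propt:A}, (iv), $V_a$ has an order $-\kappa(a)$, with $\kappa$ definable. The marginal tails give $\kappa(a)\ge\max_ia_i$. The identity $V_{\lambda a}(t)=V_a(t^\lambda)$ gives homogeneity.

By \eqref{eq:sand}, for each $\lambda>1$ and all large $t$,
\begin{equation}\label{eq:sand2}
V_a(\lambda t,x)\le U_a(t,x)\le V_a(t/\lambda,x).
\end{equation}
Hence $U_a$ also has order $-\kappa(a)$.

Suppose that $\kappa(a)<\infty$, and fix $x$. For some $\mu>1$ we have $V_a(\mu t)\le V_a(t,x)\le V_a(t/\mu)$. So $V_a$ and $V_a(\cdot,x)$ have the same order, and both belong to $RV_{-\kappa(a)}$ by Properties~\ref{propt:A}, (v). Their ratio converges by Theorem~\ref{teo:ratio}, and the same inequalities show that the limit is finite and positive. Letting $t\to\infty$ and then $\lambda\downarrow1$ in \eqref{eq:sand2} gives $U_a(t,x)\sim V_a(t,x)$. The remaining assertions follow.

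\item {\it Proof of (iv).} Let $L=(\log Q_1,\dots,\log Q_d)$. By Properties~\ref{propt:A}, (iv), applied with $t=e^s$, the limit
$$J(z,r)=-\lim_{s\to\infty}\frac1s\log P\big(|L/s-z|<r\big)\in[0,\infty]$$
exists for every open ball and is definable in $(z,r)$. By \cite[Theorem 4.1.11]{DZ}, $L/s$ satisfies a weak large deviation principle with the definable rate function $I(z)=\sup_{r>0}J(z,r)$. This function is homogeneous because $J(\lambda z,\lambda r)=\lambda J(z,r)$.

We have $L_i\ge0$ and $P(L_i>sR)\sim e^{-sR}$ for $R>0$, so the family is exponentially tight. The full principle therefore holds, with compact level sets \cite[Lemma 1.2.18]{DZ}. It passes from $Q$ to $W$ because $\log W_i-\log Q_i$ is bounded \cite[Theorem 4.2.13]{DZ}.\qedhere
\end{itemize}
\end{proof}

\subsection{Section 2.3}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
For $0<\eta<1$ and every event $B$, H\"older's inequality gives
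$$\widetilde P(B)\le E\big[w^{1/\eta}\big]^{\eta}\,P(B)^{1-\eta},\qquad
P(B)\le E\big[w^{1-1/\eta}\big]^{\eta}\,\widetilde P(B)^{1-\eta}.$$
The function $P(X\in B_t)$ belongs to $\A$ and so has an order. Take logarithms, divide by $\log t$, and let $t\to\infty$ and then $\eta\to0$. This proves the first assertion.

For the second, let $\widetilde P$ be the law of $Y$. Let $P$ be the tame law on $(0,\infty)^n$ with density proportional to $\prod_i(1+y_i)^{\rho_i}$. By the definition of $\M$ and the local bounds, for each $\varepsilon>0$ both $w$ and $1/w$ are at most $C_\varepsilon\prod_i(1+y_i)^\varepsilon$. Since every $\rho_i<-1$, all real powers of $w$ are $P$-integrable. Apply the first assertion with $B_t=\{h>t\}$.
\end{proof}

\end{document}
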